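# The Critical Fork Rate for Calibrated Distillation of Analytic Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Fork Preference Distillation trains a student to match a teacher's odds between two tokens at *decision forks*, the prefixes where the teacher and a foil disagree. Forks are a small and one-sided sample, so it is unclear what matching them implies elsewhere. We answer this question for causal softmax transformers of fixed depth and any width, with bounded analytic components, a fixed vocabulary, and untruncated sampling. Fix $\epsilon,\eta>0$, a prompt, a token pair, a last token, and a sufficiently large length $n$. Suppose the student's log-odds are within $n^{-O(\log(1/\epsilon))}$ of the teacher's on *any* set of length-$n$ prefixes with that last token and rollout probability at least $n^{-1/2+\eta}$. We prove that they are then within $\epsilon$ on *every* length-$n$ prefix with that last token. No assumption is made on the foil, on margins, or on density ratios. The rate exponent $1/2$ is optimal: at fork rate $\Theta(n^{-1/2})$, a student can match every fork exactly and reverse the teacher's choice on every other prefix. The precision exponent is optimal up to a constant factor, and the conclusion fails for hard labels and for ReLU students. The results describe what a small loss implies, not whether training reaches it.

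## 1. Introduction

On-policy distillation (OPD) trains a language model on its own responses, with a teacher scoring the prefixes it visits (Agarwal et al., 2024). Recent methods concentrate this supervision on a few positions. Fork Preference Distillation (FPD; Song et al., 2026) selects the prefixes where the teacher's top token $a$ differs from the top token $b$ of a frozen foil. It adds to OPD a loss that fits the teacher's odds of $a$ against $b$ at those prefixes. Song et al. report that forks make up about 9% of positions, that the choice of foil matters little, and that hard labels lose most of the gain.

These findings raise a question that their fixed-prefix analysis does not reach. At every fork between `Wait` and `So`, with `Wait` as the teacher's token, the teacher prefers `Wait`. No such fork shows a context in which `So` is right. The selection also depends on the quantity being learned, and another foil would select other prefixes. For a student with free logits at each prefix, fitting the forks says nothing about the remaining prefixes. When does it determine the behavior of a transformer, whose parameters are shared?

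We show that for analytic transformers on long responses, the answer is governed by the *rate* at which forks occur. Above rate $n^{-1/2}$, by any polynomial factor, precise odds at the forks determine the same odds on all prefixes of length $n$ with the same ending. These include prefixes where the teacher prefers the other token, and prefixes that rollouts reach with exponentially small probability. At rate $n^{-1/2}$ this can fail completely.

The reason is an anti-concentration theorem. If two such transformers differ noticeably on one prefix, then they differ by an inverse polynomial on almost every sampled prefix with the same ending. A selection rule that keeps enough prefixes therefore cannot miss the difference.

We make three contributions:

- We prove this anti-concentration theorem for fixed-depth transformers with bounded analytic components, at fixed accuracy and large $n$, under the dependent distribution of untruncated transformer rollouts (Theorem 4.1).
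- We deduce worst-case guarantees from the fork loss alone, for any foil whose forks are frequent enough. We also give a finite-sample version and a version for other token-selection rules (Corollaries 4.2 and 4.3).
- We show that the rate exponent and the order of the precision exponent are optimal, and that the guarantee fails with hard labels or ReLU activations (Section 5).

## 2. Related Work

**Token-level supervision and its theory.** Li et al. (2026) study forks between a student and a teacher empirically. Song et al. (2026) prove that the exact FPD objective preserves the teacher at one prefix with free logits, and that it speeds up recovery of a rare token in a two-token model. Strauss et al. (2026) compare which tokens different OPD objectives promote. Zhao et al. (2026) prove local recovery for teachers close to the initial student. Sequence-level imitation bounds, such as those of Foster et al. (2024), control an average under the teacher's trajectory distribution. Our hypothesis concerns an arbitrary small subset of the rollouts, and our conclusion is a maximum over prefixes.

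**Transfer without density ratios.** The closest result is due to Kalavasis et al. (2024). For degree-$d$ polynomials on the Boolean cube, they bound the mean squared error under the uniform distribution by the error on a subset of mass $\mu$, provided all influences are at most $\mu^{O(d)}$. We treat deep transformers under dependent sampling, bound the worst-case error, and obtain a mass exponent that does not deteriorate with depth or accuracy. Izzo et al. (2025) transfer accuracy from short to long inputs. They assume worst-case accuracy on short inputs or, for one layer, average accuracy under a mixture that covers all token frequencies. György et al. (2025) show that correctness on every input can require exponentially many randomly drawn hard labels. Proposition 5.3(i) is an instance of their argument.

**Anti-concentration and extrapolation.** Theorem 4.1 is related to the polynomial Littlewood–Offord problem (Costello et al., 2006; Meka et al., 2016). We use Kane's (2014) sensitivity bound, whose relevance to anti-concentration is known from that literature. The $O(1/n)$ influence of one token under soft attention goes back to Hahn (2020). Gopalan et al. (2016) recover low-sensitivity Boolean functions from a Hamming ball, and Lemma A.4 is an analytic counterpart. We also use standard ideas from analytic extrapolation (Demanet and Townsend, 2019) and second-order concentration (Götze and Sambale, 2020), and prove the forms we need.

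## 3. Preliminaries

**Setup.** Fix a finite vocabulary $\mathcal V$ and a nonempty prompt, which occupies positions $i\le0$. A *prefix* is a string $x\in\mathcal V^n$ of response tokens. A model assigns it logits $z(x)$ and the next-token distribution $\operatorname{softmax}z(x)$.

**Analytic transformers.** Fix a nondecreasing function $B:[1,\infty)\to[1,\infty)$. A map between real Euclidean spaces is *regular* if, for every $t\ge1$, it extends holomorphically to the complex points within distance $1/B(t)$ of the real ball of radius $t$, with norm at most $B(t)$ there.

The initial states are embeddings $h_i^0=e_i(x_i)$ of norm at most $B(1)$. Each of $L$ layers computes $J$ attention heads and then updates the states:

$$
o_i=\frac{\operatorname{avg}_{j\le i}\,e^{\kappa_{ij}(h_i,h_j)}\,v_j(h_j)}{\operatorname{avg}_{j\le i}\,e^{\kappa_{ij}(h_i,h_j)}},
\qquad
h_i'=\Phi_i\big(h_{i-r},\dots,h_i,\,o_i^1,\dots,o_i^J\big).
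\tag{1}
$$

The averages include the prompt, and states before its start are zero. The logits are $z_v(x)=Z_{n,v}(h_n^L)$. All maps $\kappa,v,\Phi,Z$ are regular and may vary with the layer, head, and position. Write $\mathcal T=\mathcal T(L,J,r,B)$ for this class. Its widths are unrestricted.

The case $r=0$ contains ordinary full-attention transformers with bounded weight norms. It allows residual connections, rotary or bounded absolute position encodings, GELU or SwiGLU blocks, and normalization with a fixed positive stabilizer. Taking $r>0$ also allows previous-token heads and short convolutions. Set $R=Lr+1$, so that $R=1$ in the ordinary case. For a suffix $u\in\mathcal V^R$, let $X_u$ be the set of length-$n$ prefixes ending in $u$.

**Rollouts and margins.** The student $p$, the teacher $p^+$, and the rollout policy all belong to $\mathcal T$, possibly with different widths. The rollout policy may be the student itself or an earlier checkpoint. It samples from its full softmax, and $P$ denotes the resulting law on $\mathcal V^n$. For tokens $a,b$, define the two margins and their difference:

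$$
M=z_a-z_b,\qquad M^+=z^+_a-z^+_b,\qquad f=M-M^+ .
$$

**Forks.** The foil is an arbitrary policy. A *fork of type $(u,a,b)$* is a prefix in $X_u$ where the teacher's top token is $a$ and the foil's is $b\ne a$. The *rate* of the type is the probability of this set under $P$. With $\sigma$ the logistic function, FPD's soft-label Bradley–Terry loss exceeds its minimum by the Bernoulli divergence

$$
\ell^{\mathrm{exc}}(x)=\mathrm{kl}\big(\sigma(M^+(x))\,\big\|\,\sigma(M(x))\big).
$$

## 4. From Forks to All Prefixes

We first state a result that does not mention the foil, and then apply it to FPD. Appendix A contains the proofs.

### 4.1 Precise Agreement Is Rare or Extends Everywhere

**Theorem 4.1 (Anti-concentration of the odds error).** *For every class $\mathcal T$ there is a constant $C_0$ with the following property. Let $\epsilon\in(0,1)$, $\eta\in(0,1/2)$, and*

$$
K=\lceil C_0\log(2/\epsilon)\rceil,\qquad n\ge n_0(\mathcal T,|\mathcal V|,\epsilon,\eta).
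$$

*For every student, teacher, and rollout policy in $\mathcal T$, every prompt, every pair $a,b$, and every suffix $u$,*

$$
P\big(x\in X_u,\ |f(x)|\le n^{-K}\big)\ \ge\ n^{-1/2+\eta}
\quad\Longrightarrow\quad
\max_{w\in X_u}|f(w)|\le\epsilon .
\tag{2}
$$

Neither $C_0$ nor $n_0$ depends on the widths or the prompt. In the contrapositive, an error above $\epsilon$ on a single prefix leaves an error above $n^{-K}$ on all of $X_u$ outside a set of probability $n^{-1/2+\eta}$.

### 4.2 Fork Supervision with an Arbitrary Foil

The corollaries use the same $K$, with $n_0$ enlarged if necessary.

**Corollary 4.2 (Calibrated forks suffice).** *Let $\mathcal F$ be the set of forks of type $(u,a,b)$, and suppose $P(\mathcal F)\ge n^{-1/2+\eta}$.*

1. *If $\mathbb E_P[\ell^{\mathrm{exc}}\mid\mathcal F]\le n^{-2K-1}$, then $|M-M^+|\le\epsilon$ on all of $X_u$.*
2. *Fix a finite class $\Pi\subset\mathcal T$ and draw $N$ independent forks from $P(\cdot\mid\mathcal F)$. With probability at least $1-|\Pi|\,n^{-\eta N/2}$, every student in $\Pi$ with $|M-M^+|\le n^{-K}$ on these forks has $|M-M^+|\le\epsilon$ on all of $X_u$.*

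**Interpretation.** The foil enters only through the list of types whose rate exceeds the threshold. There are at most $|\mathcal V|^{R+2}$ types. Hence, if the total fork rate stays bounded below as $n$ grows, all but a vanishing fraction of forks belong to such types. Every fork in $\mathcal F$ has $M^+\ge0$, yet the student must also prefer $b$ wherever $M^+<-\epsilon$ in $X_u$. Precise odds at the places where the teacher says `Wait` thus also determine when it prefers not to.

### 4.3 Other Selection Rules

**Corollary 4.3 (Sparse OPD).** *Let $E\subseteq X_u$ be any set with $P(E)\ge n^{-1/2+\eta}$. If*

$$
\mathbb E_P\big[\mathrm{KL}\big(p(\cdot\mid x)\,\|\,p^+(\cdot\mid x)\big)\,\big|\,E\big]\le n^{-2K-1},
$$

*then $|\log p(v\mid w)-\log p^+(v\mid w)|\le\epsilon$ for every $w\in X_u$ and every $v\in\mathcal V$.*

The set $E$ may be chosen by entropy, by disagreement with the current student, or by an adversary who keeps the prefixes on which the student looks best.

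## 5. Ablations and Analysis

We now weaken the hypotheses one at a time. All examples use the vocabulary $\{\pm1\}$ and uniform rollouts, which are on-policy for the students involved. Apart from the ReLU student, all models lie in one fixed class with $L=J=1$ and $r=0$.

### 5.1 Fork Rate

**Proposition 5.1.** *For every even $n$ there are a teacher, a foil, and a student with the following properties. For each last token $u$, forks of type $(u,+1,-1)$ have rate at least $(8n)^{-1/2}$. The student's odds equal the teacher's at every fork. At every other prefix of length $n$, their top tokens differ. Moreover, $\max_{X_u}|f|=2$.*

Together with Corollary 4.2, this identifies $1/2$ as the critical exponent of the fork rate.

### 5.2 Precision

**Proposition 5.2.** *For all integers $D,n\ge1$ there are a teacher, a foil, and a student such that every length-$n$ prefix is a fork and, for $u=+1$,*

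$$
P\big(x\in X_u,\ |f(x)|\le 2^Dn^{-D/2}\big)\ge\tfrac38,
\qquad
\max_{X_u}|f|=(\tanh1)^D .
$$

Thus (2) requires $K\ge D/2$ whenever $\epsilon<(\tanh1)^D$. The order $K=\Theta(\log(1/\epsilon))$ is necessary even at a constant fork rate.

### 5.3 Hard Labels and Nonsmooth Activations

**Proposition 5.3.** *(i) There are two teachers and a foil, with total fork rate at least $1-e^{-n/8}$ for each teacher, and a prefix $w$ where the teachers' margins are $1$ and $-1$. Any learner that sees only top tokens on at most $e^{n/8}/2$ uniform rollouts mispredicts the top token at $w$ with probability at least $1/4$ for one of the teachers.*

*(ii) A student with one ReLU unit can have $f=0$ with probability at least $1-e^{-n/8}$ and $\max|f|=2$.*

### 5.4 Scope

The restriction to one type cannot be dropped. A student can shift the logit of a third token, or shift its margin whenever the last token is not $u$, without changing the fork loss of type $(u,a,b)$.

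The theorem holds at fixed accuracy as $n\to\infty$, for one prompt and one length at a time. Its constants grow very quickly with depth and weight norms, so it gives no numerical prediction for the experiments of Song et al. It does not cover their nucleus sampling, or attention scores that grow with $n$. It also does not say that a small loss is attainable. If no student in a class is $\epsilon$-accurate on $X_u$, Corollary 4.2 instead gives a lower bound on the fork loss of that class.

## 6. Conclusion

For fixed-depth analytic transformers on long, untruncated rollouts, precise odds on any set of prefixes of probability $n^{-1/2+\eta}$ determine those odds, to a fixed accuracy, on all prefixes with the same length and ending. Below this rate the choice of forks can be decisive. Above it, the guarantee is the same for every foil. It remains open whether the factor $n^\eta$ can be removed, whether the theorem extends to $\epsilon$ polynomially small in $n$, and what survives under nucleus sampling.

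## A. Analysis of Calibrated Forks

The proof of Theorem 4.1 has three main steps. Mixed differences of $f$ of order $j$ have size $O(n^{-j})$ (Section A.2). The sums of these differences at one prefix, up to order $O(\log(1/\epsilon))$, determine $f$ at a distant prefix (Section A.3). Small values of $f$ survive almost all edits, apart from an exceptional probability of about $n^{-1/2}$ (Section A.4). Section A.5 combines these facts.

A constant is *structural* if it depends only on $\mathcal T$. Constants in $O(\cdot)$ may also depend on $|\mathcal V|,\epsilon,\eta$ and on the order of a difference. They never depend on $n$, the widths, the prompt, or the prefixes. Throughout, $n$ is sufficiently large.

### A.1 Perturbations of the Forward Pass

For real input embeddings of norm at most $B(1)$, all states, scores, and logits are bounded by structural constants. This follows by induction on the layer, since attention outputs are convex combinations of values. In particular, the denominators in (1) are bounded below.

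Cauchy's estimate along complex lines, followed by polarization, bounds each derivative of a regular map as a multilinear operator. These bounds are independent of dimension, and they hold on a complex neighborhood of structural radius around the relevant real ball.

**Lemma A.1 (Complex inputs).** *There are structural constants $\rho,C_1>0$ with the following property. Given prefixes $x,w$, use the embedding $(1-\zeta_i)e_i(x_i)+\zeta_ie_i(w_i)$ at each response position of each model. Then $f$ is holomorphic in $\zeta$ and bounded by $C_1$ on $\Omega^n$, where $\Omega=\{\zeta\in\mathbb C:\operatorname{dist}(\zeta,[0,1])<\rho\}$.*

*Proof.* Compare $\zeta$ with the coordinatewise nearest point of $[0,1]^n$. The embeddings differ by at most $2B(1)\rho$.

Suppose all states in one layer are within $d$ of their real counterparts, with $d$ below a structural threshold. Every summand in (1) then moves by at most a structural multiple of $d$, and hence so does every average. The denominators stay bounded away from zero. The next states are therefore well defined and move by at most a structural multiple of $d$.

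For small enough $\rho$ this applies to all $L$ layers and to the logits. Every operation used is holomorphic. ∎

**Lemma A.2 (Sparse edits).** *If two prefixes differ in at most $s$ positions and share their last $R$ tokens, their values of $f$ differ by at most $C_2\sqrt{s/n}$, with $C_2$ structural.*

*Proof.* Work in one model, and let $d_i^\ell$ be the distance between the two states at position $i$ and layer $\ell$. It vanishes on the prompt. The derivative bounds give, with $C$ structural,

$$
d_i^{\ell+1}\le C\sum_{j=i-r}^{i}d_j^\ell+\frac Ci\sum_{j=1}^id_j^\ell .
\tag{3}
$$

Hardy's inequality states that $\sum_i(\frac1i\sum_{j\le i}d_j)^2\le4\sum_id_i^2$. Since $\|d^0\|_2\le2B(1)\sqrt s$, it follows that each $\|d^\ell\|_2$ is at most a structural multiple of $\sqrt s$. By Cauchy–Schwarz, the last term of (3) is then at most a structural multiple of $\sqrt{s/n}$ for $i\ge n/2$.

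We have $d_i^0=0$ for $i\ge n-Lr$. Induction using (3) bounds $d_i^\ell$ by a structural multiple of $\sqrt{s/n}$ for $i\ge n-(L-\ell)r$. Take $\ell=L$ and $i=n$, and apply this to both models. ∎

### A.2 Segments and Mixed Differences

Fix $\alpha\in(0,1/4)$ with $C_2\sqrt{3\alpha}\le\epsilon/3$. Starting just after position $\alpha n$, place intervals of length $\lceil R/\alpha\rceil$, each followed by a gap of $R$ positions. Continue while an interval and its gap fit inside $[1,n]$. Call these intervals *segments*, and let $\mathcal I$ be the set of segments. Then:

- There are $\Theta(n)$ segments, each of length $O(1)$, and at most $3\alpha n$ response positions lie outside them.
- No segment meets the last $R$ positions.
- No interval of $R+1$ consecutive positions meets two segments.

For prefixes $x,w$ and $S\subseteq\mathcal I$, let $x^S$ equal $w$ on the segments in $S$ and equal $x$ elsewhere. Define

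$$
\Delta_Ug(x)=\sum_{S\subseteq U}(-1)^{|U\setminus S|}g(x^S),
\qquad
\Lambda(x)=\log P(x).
$$

**Lemma A.3 (Mixed differences).** *For each fixed $j$, uniformly over $x,w$ and $U\subseteq\mathcal I$ with $|U|=j$, we have $|\Delta_Uf(x)|=O(n^{-j})$. Moreover, $|\Delta_U\Lambda(x)|=O(1)$ if $j=1$, and $|\Delta_U\Lambda(x)|=O(1/n)$ if $j=2$.*

*Proof.* View every quantity as a function on the cube $\{0,1\}^U$ of edits. For a set $W$ of positions, call a vector-valued function $g$ on this cube *$W$-local* if, at every vertex and for every $S\subseteq U$ including $S=\varnothing$,

$$
\|\Delta_Sg\|=O\big(n^{-|\{I\in S\,:\,I\cap W=\varnothing\}|}\big).
$$

Enlarging $W$ preserves locality.

*Composition.* Suppose $g$ is $W$-local, and $\Psi$ has bounded derivatives of orders $0,\dots,|U|$ on a convex set containing the values of $g$. Let $G$ be the multilinear extension of $g$ to $[0,1]^U$. Its mixed derivative $\partial_SG$ is an average of differences $\Delta_Sg$. The difference $\Delta_S(\Psi\circ g)$ is the integral over $[0,1]^S$ of

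$$
\partial_S(\Psi\circ G)=\sum_{\text{partitions }\pi\text{ of }S}D^{|\pi|}\Psi(G)\big[\partial_QG:Q\in\pi\big].
$$

In each term the powers of $n$ multiply to the required one. So $\Psi\circ g$ is $W$-local.

*States.* We claim that $h_i^\ell$ is $W_i$-local for $W_i=[i-\ell r,i]$. This is clear for $\ell=0$. Assume it at layer $\ell$.

In (1), the summand indexed by a position $i'\le i$ is $(W_i\cup W_{i'})$-local. If $W_{i'}$ meets no segment of $U$, the summand is $W_i$-local. Otherwise $W_{i'}$ meets exactly one segment, so the summand divided by $n$ is $W_i$-local. There are $O(1)$ indices $i'$ of this second kind. Each satisfies $i\ge i'>\alpha n$, so its weight in the average is at most $1/(\alpha n)$.

Both averages in (1) are therefore $W_i$-local. Composing with division and with $\Phi_i$ proves the claim at layer $\ell+1$.

*Conclusion.* The function $f$ is $[n-R+1,n]$-local, and this interval meets no segment. This gives the first bound.

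Next, $\Lambda$ is the sum over $i$ of the log-probability of $x_i$ given $x_{<i}$. This term is a smooth function of the state $h_{i-1}^L$ and the one-hot vector of $x_i$, so it is $[i-R,i]$-local. Only $O(1)$ of these intervals meet a segment of $U$, and each meets at most one. Hence $|\Delta_U\Lambda|\le n\cdot O(n^{-j})+O(n^{-(j-1)})$. ∎

The bound for $j=1$ says that changing one segment changes $P(x)$ by a bounded factor. A segment has $O(1)$ possible contents, so we obtain two consequences.

**(P1)** Given all tokens outside a segment, each possible content of that segment has probability $\Omega(1)$.

**(P2)** For fixed $w$ and $|S|=O(1)$, every set $A$ of prefixes satisfies $P(x^S\in A)=O(P(A))$.

### A.3 Extrapolation from a Few Edits

For prefixes $x,w$, define

$$
F_j(x)=\sum_{U\subseteq\mathcal I,\ |U|=j}\Delta_Uf(x).
$$

**Lemma A.4 (Extrapolation).** *There are structural constants $c,C_3>0$ such that, for all $x,w$ and all $k\ge0$,*

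$$
|f(x^{\mathcal I})|\le C_3e^{-ck}+2^{k+2}\max_{0\le j\le k}|F_j(x)| .
$$

*Proof.* Consider the polynomial

$$
F(t)=\sum_{S\subseteq\mathcal I}t^{|S|}(1-t)^{|\mathcal I|-|S|}f(x^S)=\sum_jF_j(x)\,t^j .
$$

It satisfies $F(1)=f(x^{\mathcal I})$. We first bound $F$ on a complex neighborhood of $[0,1]$ that does not shrink with $n$.

Take a Riemann map from the unit disc onto $\Omega$ that fixes $0$, and precompose it with a rotation and a slight contraction. This gives a map $\psi$ into $\Omega$, holomorphic near the closed disc, with $\psi(0)=0$ and $\psi(\omega)=1$ for a structural $\omega\in(0,1)$. For complex $t$, define the real function

$$
\pi_t(\xi)=1+2\operatorname{Re}\sum_{i\ge1}t\,\omega^i\bar\xi^{\,i},\qquad|\xi|=1 .
$$

Under normalized arc length, $\int\pi_t=1$ and $\int\xi^i\pi_t=t\omega^i$ for $i\ge1$. So every $g$ holomorphic near the closed disc satisfies

$$
\int g\,\pi_t=(1-t)g(0)+t\,g(\omega).
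\tag{4}
$$

For $t\in[0,1]$, the function $\pi_t$ is a mixture of $1$ and a Poisson kernel, so $\pi_t\ge(1-\omega)/2$. Moving $t$ by $\delta$ changes $\pi_t$ by at most $2|\delta|/(1-\omega)$. Thus $\pi_t$ is a probability density for every $t$ in

$$
\Omega'=\{t\in\mathbb C:\operatorname{dist}(t,[0,1])<(1-\omega)^2/4\}.
$$

In Lemma A.1, set $\zeta_i=\psi(\xi_I)$ for $i$ in segment $I$, and $\zeta_i=0$ outside the segments. Applying (4) in each variable $\xi_I$ writes $F(t)$ as the average of $f$ under the probability density $\prod_I\pi_t(\xi_I)$. Hence $|F|\le C_1$ on $\Omega'$.

Now let $\chi$ map the unit disc conformally onto $\Omega'$, with $\chi(0)=0$ and $\chi(\gamma)=1$ for a structural $\gamma\in(0,1)$. Write $F(\chi(\xi))=\sum_ic_i\xi^i$. Cauchy's estimate gives $|c_i|\le C_1$.

The function $\chi^j$ vanishes to order $j$ at $0$. Its Taylor coefficients are at most $2^j$ in modulus, because $|\chi|\le2$. Therefore $|c_i|\le2^{i+1}\max_{j\le i}|F_j(x)|$ as well. In $F(1)=\sum_ic_i\gamma^i$, use this second bound for $i\le k$ and the first for $i>k$. The tail is at most $C_1\gamma^{k+1}/(1-\gamma)$. ∎

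Choose the structural constant $C_0$ so that $K=\lceil C_0\log(2/\epsilon)\rceil$ satisfies $C_3e^{-c(K-1)}\le\epsilon/3$ for all $\epsilon\in(0,1)$. From now on, set

$$
k=K-1,\qquad\tau=n^{-K}.
$$

### A.4 Small Values Survive Most Edits

We use two facts about a uniform point $\beta$ of $\{\pm1\}^m$. Write $\beta^{\oplus i}$ for $\beta$ with coordinate $i$ flipped.

**Kane's theorem** (Kane, 2014). For every $d$ there is a constant $C_d$ such that every real polynomial $Q$ of degree at most $d$ in $m\ge3$ variables satisfies

$$
\frac1m\sum_{i=1}^m\Pr\Big[\mathbf 1\{Q(\beta)>0\}\ne\mathbf 1\{Q(\beta^{\oplus i})>0\}\Big]\le C_d\,\frac{(\log m)^{C_d}}{\sqrt m}.
\tag{5}
$$

**A moment inequality.** Let $\partial_ig$ be half the difference of $g$ in coordinate $i$. For $\nu\ge2$,

$$
\|g-\mathbb Eg\|_\nu^2\le(\nu-1)\sum_i\|\partial_ig\|_\nu^2 .
\tag{6}
$$

To prove (6), recall the two-point hypercontractive inequality $\mathbb E|s+\beta_it|^\nu\le(s^2+(\nu-1)t^2)^{\nu/2}$ for real $s,t$ (O'Donnell, 2014, Chapter 9). The Doob martingale of $g$ has increments $\beta_i\,\mathbb E[\partial_ig\mid\beta_{<i}]$. By the two-point inequality, Minkowski's inequality in $L^{\nu/2}$, and Jensen's inequality, step $i$ increases its squared $\nu$-norm by at most $(\nu-1)\|\partial_ig\|_\nu^2$.

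**Lemma A.5 (Stability).** *Fix $w$. For $\theta\ge0$ and $I\in\mathcal I$, let*

$$
A_I(\theta)=\big\{x:\ |f(x)|\le\theta,\ |f(x^{\{I\}})|>\theta+\tau\big\}.
$$

*Uniformly in $\theta$ and $w$, we have $\sum_{I\in\mathcal I}P(A_I(\theta))=O(n^{1/2+\eta/2})$.*

*Proof.* Partition $\mathcal I$ into blocks of between $n^{1-\eta/2}$ and $3n^{1-\eta/2}$ segments. Fix a block $T$, of size $m$. It suffices to show that the average of $P(A_I(\theta))$ over $I\in T$ is $O(n^{-1/2+\eta/2})$.

*Step 1: reduction to a cube.* Draw $x\sim P$. Given its tokens outside the segments of $T$, draw a conditionally independent copy $x'$. Let $A_I'$ be the event that $|f(x)|\le\theta$ and that replacing $x_I$ by $x_I'$ makes $|f|$ exceed $\theta+\tau$. By (P1), the conditional probability of $x_I'=w_I$ given $x$ is $\Omega(1)$. Hence

$$
P(A_I(\theta))=O(\Pr[A_I']).
\tag{7}
$$

Condition on the tokens outside $T$ and on the unordered pairs $\{x_I,x_I'\}$ for $I\in T$. Order each pair by a fixed rule as $(y_I^{+1},y_I^{-1})$. For $\beta\in\{\pm1\}^T$, let $y^\beta$ be the prefix with content $y_I^{\beta_I}$ on each $I\in T$ and with the conditioned tokens elsewhere.

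Then $(x,x')=(y^\beta,y^{-\beta})$ for a random $\beta$, where we take $\beta_I$ to be a fair coin if the two contents coincide. The conditional law of $\beta$ is proportional to $P(y^\beta)P(y^{-\beta})$. Equivalently, it is proportional to $e^{\Gamma(\beta)}$, where $\Gamma$ is the function $\Lambda(y^\beta)+\Lambda(y^{-\beta})$ minus its uniform mean. With $g(\beta)=f(y^\beta)$,

$$
A_I'=\big\{\beta:\ |g(\beta)|\le\theta,\ |g(\beta^{\oplus I})|>\theta+\tau\big\}.
$$

In the remaining steps, $\Pr$ denotes this conditional law, while $\mathbb E$, $\mathrm{Unif}$, and all norms refer to the uniform measure. Every bound is uniform over the conditioning.

*Step 2: the law of $\beta$ is nearly uniform.* The function $\Gamma$ is even, so each $\partial_I\Gamma$ is odd and has mean zero. Lemma A.3 gives $|\partial_{I'}\partial_I\Gamma|=O(1/n)$ for $I\ne I'$. Applying (6) twice yields, with a constant independent of $i\ge2$,

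$$
\|\Gamma\|_i\le(i-1)\Big(\sum_{I\ne I'}\|\partial_{I'}\partial_I\Gamma\|_i^2\Big)^{1/2}\le i\cdot O(m/n).
$$

Let $\nu=4/\eta$. Since $\mathbb E\Gamma=0$, $i^i/i!\le e^i$, and $m/n\to0$,

$$
\mathbb Ee^{\nu\Gamma}\le1+\sum_{i\ge2}\big(e\nu\cdot O(m/n)\big)^i\le2 .
$$

Also $\mathbb Ee^\Gamma\ge1$ by Jensen's inequality. Hölder's inequality now gives, for every subset $A$ of the cube,

$$
\Pr[A]=\frac{\mathbb E[\mathbf 1_Ae^\Gamma]}{\mathbb Ee^\Gamma}\le2\,\mathrm{Unif}(A)^{1-\eta/4}.
\tag{8}
$$

*Step 3: $g$ is nearly a polynomial.* Let $D=\lceil2K/\eta\rceil$, which does not depend on $n$. Let $g_D$ be the degree-$D$ Taylor polynomial, at the origin, of the multilinear extension of $g$. By Lemma A.3, all derivatives of order $D+1$ of that extension are $O(n^{-D-1})$ on $[-1,1]^T$. Taylor's theorem along the line from $0$ to $\beta$ gives

$$
|g(\beta)-g_D(\beta)|=O\big((m/n)^{D+1}\big)=O(n^{-K-\eta/2})\le\tau/3 .
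$$

Put $Q=g_D^2-(\theta+\tau/2)^2$, a polynomial of degree at most $2D$. On $A_I'$ we have $Q(\beta)<0<Q(\beta^{\oplus I})$. By (8), concavity, and (5),

$$
\frac1m\sum_{I\in T}\Pr[A_I']\le2\left(C_{2D}\frac{(\log m)^{C_{2D}}}{\sqrt m}\right)^{1-\eta/4}=O(n^{-1/2+\eta/2}).
$$

The last step uses $m^{-1/2}\le n^{-1/2+\eta/4}$ and $(-\frac12+\frac\eta4)(1-\frac\eta4)\le-\frac12+\frac{3\eta}8$. Average over the conditioning and apply (7). ∎

### A.5 Proof of Theorem 4.1

Let $G=\{x\in X_u:|f(x)|\le\tau\}$, and assume $P(G)\ge n^{-1/2+\eta}$. Fix $w\in X_u$. All edits below are toward $w$.

*Several edits.* For $0\le j\le k$, define

$$
Y_j=\sum_{S\subseteq\mathcal I,\ |S|=j}P\big(x\in G,\ |f(x^S)|>(j+1)\tau\big).
$$

Then $Y_0=0$. For $j\ge1$, write $S=S'\cup\{I\}$, where $I$ is the last segment of $S$. If $|f(x^S)|>(j+1)\tau$, then either $|f(x^{S'})|>j\tau$ or $x^{S'}\in A_I(j\tau)$. There are at most $n^{j-1}$ choices of $S'$ and at most $n$ choices of $I$. By (P2),

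$$
Y_j\le n\,Y_{j-1}+O(n^{j-1})\sum_{I\in\mathcal I}P(A_I(j\tau)).
$$

Lemma A.5 and induction give

$$
Y_j=O(n^{j-1/2+\eta/2}).
\tag{9}
$$

*The extrapolation coefficients.* Let $|U|=j\le k$. If $|f(x^S)|\le(|S|+1)\tau$ for every $S\subseteq U$, then $|\Delta_Uf(x)|=O(\tau)$. Otherwise, Lemma A.3 still gives $|\Delta_Uf(x)|=O(n^{-j})$. A set $S$ of size $i$ lies in at most $n^{j-i}$ sets $U$ of size $j$. Summing over $U$,

$$
\mathbb E_P\big[\mathbf 1_G\,|F_j|\big]\le O(n^j\tau)\,P(G)+O(n^{-j})\sum_{i\le j}n^{j-i}\,Y_i .
$$

We have $n^j\tau\le1/n$. By (9), the second term is $O(n^{-1/2+\eta/2})$. Dividing by $P(G)\ge n^{-1/2+\eta}$ and summing over $j\le k$ gives

$$
\mathbb E_P\Big[\sum_{j\le k}|F_j|\ \Big|\ G\Big]=O(n^{-\eta/2}).
$$

Hence some $x\in G$ has $\max_{j\le k}|F_j(x)|=O(n^{-\eta/2})$.

*Reaching $w$.* For this $x$, Lemma A.4 and the choice of $k$ give

$$
|f(x^{\mathcal I})|\le\epsilon/3+O(n^{-\eta/2})\le2\epsilon/3 .
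$$

The prefixes $x^{\mathcal I}$ and $w$ both end in $u$ and differ in at most $3\alpha n$ positions. By Lemma A.2, their values of $f$ differ by at most $\epsilon/3$. Thus $|f(w)|\le\epsilon$. No requirement on $n$ depended on $w$, so the theorem follows. ∎

### A.6 Proofs of the Corollaries

*Proof of Corollary 4.2.* As a function of $M$, the loss $\ell^{\mathrm{exc}}$ has value and derivative zero at $M^+$. Its second derivative is $\sigma(M)(1-\sigma(M))$. All margins are bounded, so $f^2=O(\ell^{\mathrm{exc}})$.

In part 1, Markov's inequality gives $P(|f|>n^{-K}\mid\mathcal F)=O(1/n)$. The event in (2) therefore has probability at least $P(\mathcal F)/2\ge n^{-1/2+\eta/2}$. Apply Theorem 4.1 with $\eta/2$.

In part 2, fix a student with $\max_{X_u}|f|>\epsilon$. Theorem 4.1 with $\eta/2$ gives

$$
P\big(|f|\le n^{-K}\mid\mathcal F\big)\le\frac{n^{-1/2+\eta/2}}{P(\mathcal F)}\le n^{-\eta/2}.
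$$

This student fits all $N$ forks with probability at most $n^{-\eta N/2}$. Take a union bound over $\Pi$. ∎

*Proof of Corollary 4.3.* All next-token probabilities are bounded below. Pinsker's inequality therefore gives $f^2=O(\mathrm{KL}(p\|p^+))$ for every pair $a,b$. The argument for part 1 above shows that all pairwise margins agree within $\epsilon$ on $X_u$.

At each $w\in X_u$, the function $v\mapsto\log(p(v\mid w)/p^+(v\mid w))$ thus has oscillation at most $\epsilon$. Its minimum is nonpositive and its maximum is nonnegative, because both distributions sum to one. Its absolute value is therefore at most $\epsilon$. ∎

### A.7 Proofs for Section 5

Use a one-token prompt with embedding zero, and embed $x_i\in\{\pm1\}$ as $x_i(n+1)/n$. One head with constant scores then computes $\bar x=\frac1n\sum_{i=1}^nx_i$ at position $n$. Give every model zero logits at earlier positions, so that each generates a uniform prefix. We specify a model by its margin of $+1$ over $-1$ at position $n$.

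The margins below use affine maps with bounded coefficients and powers of $\tanh$. These are regular for one common $B$, since $|\tanh\zeta|\le1$ when $|\operatorname{Im}\zeta|\le\pi/4$.

*Proof of Proposition 5.1.* Give the teacher, foil, and student the margins

$$
\bar x+\frac1n,\qquad\bar x-\frac1n,\qquad\frac1n-\bar x,
$$

respectively. For even $n$, the value $\bar x$ is a multiple of $2/n$, so the forks are exactly the prefixes with $\bar x=0$. For each last token they have probability $\frac12\binom n{n/2}2^{-n}\ge(8n)^{-1/2}$.

The error $f=-2\bar x$ vanishes on the forks. When $\bar x\ne0$, the student's and teacher's margins have opposite signs. On the two constant prefixes, $|f|=2$. ∎

*Proof of Proposition 5.2.* Give the teacher, foil, and student the margins $1$, $-1$, and $1+(\tanh\bar x)^D$. Then $|f|\le|\bar x|^D$. Chebyshev's inequality gives $P(|\bar x|\le2/\sqrt n)\ge3/4$, and by symmetry half of this probability has $x_n=+1$. The maximum of $|f|$ is attained at the all-ones prefix. ∎

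*Proof of Proposition 5.3.* For (i), use teacher margins $1$ and $1-2\bar x$, foil margin $-1$, and the all-ones prefix $w$. Both teachers choose $+1$ unless $\bar x\ge1/2$, which has probability at most $e^{-n/8}$ by Hoeffding's inequality. On at most $e^{n/8}/2$ rollouts, the two labeled samples coincide with probability at least $1/2$. The learner's two error probabilities at $w$ therefore sum to at least $1/2$.

For (ii), use teacher margin $1$ and student margin $1-4\max\{0,\bar x-1/2\}$. Then $f=0$ unless $\bar x>1/2$, and $f=-2$ on the all-ones prefix. ∎
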